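\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sS}{\mathcal{S}}
\newcommand{\sA}{\mathcal{A}}
\newcommand{\sF}{\mathcal{F}}
\newcommand{\sG}{\mathcal{G}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Gap}{\textup{NE-Gap}}
\newcommand{\AL}{\mathcal{E}_{\mathrm{AL}}}
\newcommand{\ec}{\epsilon_{\mathrm{critic}}}
\newcommand{\ea}{\epsilon_{\mathrm{app}}}
\newcommand{\oQ}{\overline{Q}}
\newcommand{\oA}{\overline{A}}
\newcommand{\oG}{\overline{G}}

\title{\LARGE\bfseries A Short Proof of Corrected Convergence Rates for\\ Localized Actor-Critic in Networked Markov Potential Games}
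\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhou, Chen, Lin, and Wierman (2023) bound the averaged Nash regret of a localized actor-critic algorithm in networked Markov potential games, and deduce an $\tilde{\mathcal O}(\tilde\epsilon^{-4})$ sample complexity. We give a short, self-contained proof of a corrected form of this result. A correction is unavoidable, because the bound as printed is false. For the same algorithm and step size, and under two mild conditions on the parameters, we recover the printed bound with one extra term. That term vanishes when each agent's greedy actions are determined by its own state. The actor is analyzed through one pathwise inequality. The critic is analyzed through two identities, which replace the original auxiliary Markov chain and mixing-time arguments.
\end{abstract}

\section{Introduction}

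Traffic, communication, and power networks are operated by many self-interested agents, each of which sees a small part of the system. Multi-agent reinforcement learning (MARL) lets such agents learn from experience, but guarantees are scarce, since each agent's environment shifts as the others learn. Two kinds of structure help. A potential function turns independent gradient steps into an ascent, and local interactions let an agent estimate its values from nearby states.

\citet{zclw}, henceforth ZCLW, combined the two. They defined networked Markov potential games (NMPGs), proposed a localized actor-critic algorithm, and stated a finite-sample bound on its Nash regret. Their proof is long. For the actor, it imports perturbation bounds and a gradient domination inequality. For the critic, it develops a theory of localized stochastic approximation, with an auxiliary ``sub-chain'' and mixing estimates for eligibility traces. This raises a question: \emph{How much of this machinery does the guarantee need?}

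\subsection{Main Contributions}

We derive the regret bound (Theorem~\ref{thm:main}), the critic bound (Theorem~\ref{thm:critic}), and the sample complexity (Corollary~\ref{cor}) from four short lemmas. The only result we import is Doeblin's theorem for finite Markov chains.

We do not prove the main theorem of ZCLW exactly as printed, since that statement is false. Our statements depart from theirs in four ways.
\begin{enumerate}
\item \emph{An aliasing term is added.} The imported gradient domination inequality concerns policies that see the global state. For local policies it fails, and so does the regret bound (Example~\ref{ex:alias}). Wherever that inequality does hold, our proof needs no extra term.
\item \emph{The exploration constant satisfies $D\ge\sqrt n$,} where $n$ is the number of agents. This is automatic once $\frac12\log_2 n$ agents have more than one state. Without some such condition the printed bound fails even in the absence of aliasing (Example~\ref{ex:max}).
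\item \emph{The batch size $T$ is kept.} The printed bound omits $T$, although the bound derived in its proof has a term in $T^{-1/2}$. We cover every $T$, and reach the printed form when $T$ is at least the number of actor steps. We do not know whether this condition is necessary.
\item \emph{The function approximation error is measured from the tabular limit of the critic.} For TD$(0)$ this is the definition of ZCLW. For TD$(\lambda)$ with $\lambda>0$, their critic bound fails under their definition (Example~\ref{ex:lambda}).
\end{enumerate}
Our critic bound also loses a logarithmic factor and has $\pi_{\min}^{-1/2}$ in place of $\pi_{\min}^{-1}$.

\subsection{Related Work}

\paragraph{Markov Potential Games} Independent policy gradient with an observed global state was analyzed by \citet{leonardos} and, for softmax policies, by \citet{zhang22}. Our Lemma~\ref{lem:dom} adapts the gradient domination argument of the latter paper and of \citet{mei}, which rests on the performance difference identity of \citet{kakade}. The use of orthogonal score functions to prove smoothness follows \citet{yuan}. The ascent inequality is standard for inexact gradients \citep{ajalloeian}. Separating the near agents from the far ones is an idea of ZCLW.

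\paragraph{MARL in Networked Systems} Truncating a $Q$-function to a neighborhood, on the ground that influence travels one edge per step, goes back to \citet{qu}; see also \citet{lin}. In the cooperative average-reward setting, \citet{zhang26} showed that a stationary point over local policies can have a positive Nash gap. The obstruction in Example~\ref{ex:alias} is theirs. We give a discounted instance that meets the assumptions of ZCLW, and we bound its effect on the regret.

\paragraph{Finite-Sample Analysis of TD-Learning} ZCLW follow \citet{srikant} in conditioning on the iterate one mixing time earlier. \citet{mitra} simplified that method through an induction showing that the iterates stay bounded in mean square. The alternative, which we use, perturbs the Lyapunov function by a solution of the Poisson equation \citep{benveniste,kushner}. \citet{haque} use the Poisson equation to prove a general finite-time theorem, and apply it to average-reward TD$(\lambda)$. We know of no other proof of the ZCLW theorem. Inserting either recent analysis into theirs would still require facts about the joint process of states and traces, together with a description of the limit. We instead write down the Poisson solution in one line, using the forward view of traces \citep{sutton88}. We describe the limit through a formula of \citet{allen} and the contraction argument of \citet{tvr}, and we prove both in the form needed.

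\section{Problem Description}

\paragraph{Network Structure} There are $n$ agents at the vertices of an undirected graph, and $N_i^\kappa$ is the set of agents within distance $\kappa$ of $i$. Agent $i$ has finite state and action sets $\sS_i$ and $\sA_i$. Let $\sS=\prod_i\sS_i$ and $A_{\max}=\max_i|\sA_i|$. A set of agents in a subscript selects their coordinates. Unmarked norms are Euclidean.

\paragraph{Transitions and Rewards} The initial state has law $\mu$. Given the global state $s$ and action $a$, the next local states are independent, and that of agent $i$ has law $\mathcal P_i(\cdot\mid s_{N_i^1},a_i)$. The reward $r_i(s,a)\in[0,1]$ depends only on the states and actions in $N_i^{\kappa_r}$. We write $r_i(t)=r_i(s(t),a(t))$.

\paragraph{Policy} The agents act independently, using stationary local policies $\xi_i(a_i\mid s_i)$. The softmax policy with parameter $\theta=(\theta_1,\dots,\theta_n)$ is $\xi_i^\theta(a_i\mid s_i)\propto\exp(\theta_{i,s_i,a_i})$. We often write $\theta$ for $\xi^\theta$.

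\paragraph{Value Function} Fix $\gamma\in(0,1)$ and put $h=1/(1-\gamma)$. Under a policy $\xi$, the expectation of $\sum_t\gamma^tr_i(t)$ is denoted by $J_i(\xi)$ when $s(0)\sim\mu$, by $V_i^\xi(s)$ when $s(0)=s$, and by $\oQ_i^\xi(s,a_i)$ when in addition $a_i(0)=a_i$. All three lie in $[0,h]$. The averaged advantage is $\oA_i^\xi=\oQ_i^\xi-V_i^\xi$, and the discounted visitation distribution is $d^\xi(s)=h^{-1}\sum_t\gamma^t\Pr[s(t)=s]$.

\section{Networked MPGs}

The following two definitions are those of ZCLW.

\begin{definition}\label{def:nmpg}
The game is a $\kappa_G$-NMPG if there are potentials $\Phi_1,\dots,\Phi_n$ such that
\[
\Phi_i(\xi_j',\xi_{-j})-\Phi_i(\xi)=J_j(\xi_j',\xi_{-j})-J_j(\xi)
\]
for all $i$, all $j\in N_i^{\kappa_G}$, and all policies $\xi$ and $\xi_j'$.
\end{definition}

The potentials take values in an interval $[\Phi_{\min},\Phi_{\max}]$, whose length we call $R_\Phi$. Let $n_G=\max_i|N_i^{\kappa_G}|$.

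\begin{definition}
The Nash gap of agent $i$ is $\Gap_i(\xi)=\max_{\xi_i'}J_i(\xi_i',\xi_{-i})-J_i(\xi)$. The averaged Nash regrets of $\theta(0),\dots,\theta(M-1)$ are
\[
\Reg_i=\frac1M\sum_{m<M}\Gap_i(\theta(m)),\qquad \Reg=\max_i\Reg_i .
\]
\end{definition}

\section{Algorithm Design}

We study the algorithm of ZCLW without modification.

\subsection{Actor: Independent Policy Gradient}

Start from $\theta(0)=0$. In round $m$, the critic described below returns an estimate $\hat Q_i$ of $\oQ_i^{\theta(m)}$ for each $i$. The agents then sample $T$ independent trajectories of length $H$ from $\mu$ under $\theta(m)$. Let $\psi_i(k)=\nabla_{\theta_i}\log\xi_i^\theta(a_i(k)\mid s_i(k))$ be the score at time $k$, and let $\Delta_i(m)$ be the average over these trajectories of
\[
\sum_{k<H}\gamma^k\psi_i(k)\,\hat Q_i(s(k),a_i(k)).
\]
The update is $\theta_i(m+1)=\theta_i(m)+\beta\Delta_i(m)$.

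\subsection{Critic: Localized TD$(\lambda)$}

Fix $\kappa_c\ge\kappa_r$, $\lambda\in[0,1)$, and $\epsilon\in(0,1]$. For agent $i$, call a function of $z=(s,a_i)$ \emph{local} if it depends only on $(s_{N_i^{\kappa_c}},a_i)$. The agent has a local feature vector $\phi_i(z)$. Given $\theta$, the agents sample one fresh trajectory under the policy $\hat\xi_j=(1-\epsilon)\xi_j^\theta+\epsilon/|\sA_j|$. With $z_t=(s(t),a_i(t))$ and $w_0=0$, agent $i$ computes
\begin{gather*}
\zeta_t=\sum_{k\le t}(\gamma\lambda)^{t-k}\phi_i(z_k),\qquad w_{t+1}=w_t+\alpha G_t(w_t),\\
G_t(w)=\zeta_t\big(r_i(t)+\gamma\phi_i(z_{t+1})^\top w-\phi_i(z_t)^\top w\big),
\end{gather*}
and returns $\hat Q_i=\phi_i^\top w_K$. The critic error is
\[
\ec=\sup_{\theta,i}\big(\E\|\hat Q_i-\oQ_i^\theta\|_\infty^2\big)^{1/2}.
\]

\section{Algorithm Analysis}

Section~\ref{sec:assume} lists the assumptions, Section~\ref{sec:results} states the results, and Section~\ref{sec:sketch} outlines the proofs. The complete proofs are in Appendices~\ref{ap:actor} and~\ref{ap:critic}.

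\subsection{Assumptions}\label{sec:assume}

These are the first four assumptions of ZCLW, with $\nu$ standing for their $\nu(\kappa_G)$.

\begin{assumption}\label{as:decay}
If $\theta$ and $\theta'$ agree on $N_i^{\kappa_G}$, then $|\Phi_i(\theta')-\Phi_i(\theta)|\le\nu\max_j\|\theta_j'-\theta_j\|$.
\end{assumption}

\begin{assumption}\label{as:explore}
There is a finite $D$ such that $d^\theta(s)\ge1/D$ for all $\theta$ and $s$.
\end{assumption}

Necessarily $D\ge|\sS|$. Hence $D\ge\sqrt n$ whenever $|\sS|\ge\sqrt n$. In the remaining cases, $D$ may be enlarged to $\sqrt n$.

\begin{assumption}\label{as:mc}
Some policy makes the chain $\{s(t)\}$ irreducible and aperiodic.
\end{assumption}

\begin{assumption}\label{as:feat}
For each $i$, the coordinates of $\phi_i$ are linearly independent functions, and $\|\phi_i(z)\|\le1$.
\end{assumption}

\paragraph{Constants of the Actor} Let $\sG_i^\theta(s)=\arg\max_a\oQ_i^\theta(s,a)$ be the set of greedy actions, and put
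\[
c_i(\theta)=\min_s\xi_i^\theta\big(\sG_i^\theta(s)\mid s_i\big),\qquad c=\min_i\min_{m<M}c_i(\theta(m)).
\]
The fifth assumption of ZCLW is that this quantity stays positive along the run. It is random, but their proof treats it as a constant. We keep it inside the expectation, which covers both readings.

The one new quantity is the \emph{aliasing error}
\begin{gather*}
\AL=Dh\,\max_i\frac1M\sum_{m<M}\rho_i(\theta(m)),\\
\rho_i(\theta)=\max\big\{(-\oA_i^\theta(s,a))_+\;:\;s_i=s_i',\ a\in\sG_i^\theta(s')\big\}.
\end{gather*}
Thus $\rho_i$ is the largest disadvantage of an action that is greedy in a state which agent $i$'s policy cannot distinguish from the true one. It is zero if $\sG_i^\theta(s)$ depends only on $s_i$.

\paragraph{Constants of the Critic} Fix $i$ and $\theta$, and let $P$ be the transition matrix of the chain $\{z_t\}$. Every joint action has probability at least $(\epsilon/A_{\max})^n$ under $\hat\xi$. By Assumption~\ref{as:mc}, there are therefore $k$ and $b>0$, independent of $i$ and $\theta$, such that all entries of $P^k$ are at least $b$. Doeblin's theorem then says that $P$ has a unique stationary law $\pi$, that $\pi\ge b$, and that $\|P^t(z,\cdot)-\pi\|_1\le2(1-b)^{\lfloor t/k\rfloor}$. Consequently the following constants satisfy $\tau<\infty$, $\pi_{\min}>0$, and $0<\underline\lambda\le1$:
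\begin{gather*}
\tau=\sup_{i,\theta}\sum_{t\ge0}\max_z\|P^t(z,\cdot)-\pi\|_1,\\
\pi_{\min}=\inf_{i,\theta}\min_{s,a_i}\pi(s_{N_i^{\kappa_c}},a_i),\qquad
\underline\lambda=\inf_{i,\theta}\lambda_{\min}\big(\E_\pi[\phi_i\phi_i^\top]\big).
\end{gather*}

Let $r(z)=\E[r_i(t)\mid z_t=z]$, and let $\Pi$ be conditional expectation under $\pi$ given $(s_{N_i^{\kappa_c}},a_i)$. Define
\begin{equation}\label{eq:q}
\Lambda=\lambda I+(1-\lambda)\Pi,\qquad q=\Pi\sum_{t\ge0}(\gamma P\Lambda)^tr,\qquad
\ea=\sup_{i,\theta}\inf_w\|\phi_i^\top w-q\|_\infty .
\end{equation}
Since $q$ is local, $\ea=0$ for tabular features. For $\lambda=0$ we have $q=\sum_t(\gamma\Pi P)^tr$, the value function of the sub-chain, which ZCLW use for every $\lambda$.

\subsection{Results}\label{sec:results}

In our notation, the main theorem of ZCLW asserts that, for $\beta=1/(24n_Gh^3)$,
\begin{equation}\label{eq:printed}
\E[\Reg]\le\frac{\sqrt{A_{\max}}D}{c}\,\mathcal O\bigg(\frac{\sqrt{n_GR_\Phi h^3}}{M^{1/4}}+h\sqrt\nu
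+\sqrt{n_G}\Big[\frac{h^2+h\ec}{M^{1/4}}+\sqrt{h^3\ec}+h^2\gamma^{H/2}\Big]\bigg).
\end{equation}
We prove the following.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:decay} and~\ref{as:explore} hold with $D\ge\sqrt n$, and let $0<\beta\le1/(2h^2\sqrt{n_G})$. Put
\[
\sigma=\frac{\ec}{h}+\gamma^H+\frac1{\sqrt T},\qquad
F(y)=\sqrt{A_{\max}}\,D\bigg(\sqrt{\frac{2R_\Phi}{\beta M}}+3h\sqrt\nu+2h^2y\bigg).
\]
Then
\begin{align}
\E\big[c\,(\Reg_i-\AL)_+\big]&\le F(\sqrt{n_G}\,\sigma)\quad\text{for every }i,\label{eq:each}\\
\E\big[c\,(\Reg-\AL)_+\big]&\le F\big(\min\{\sqrt n\,\sigma,\sqrt\sigma\}\big).\label{eq:all}
\end{align}
In particular, if $\beta=1/(24n_Gh^3)$, $T\ge M$, and $c\ge c_0>0$ almost surely, then
\begin{equation}\label{eq:ours}
\begin{split}
\E[\Reg]\le\frac{\sqrt{A_{\max}}D}{c_0}\bigg(&\frac{7\sqrt{n_GR_\Phi h^3}}{M^{1/2}}+3h\sqrt\nu\\
&+2\Big[\frac{h^2}{M^{1/4}}+\sqrt{h^3\ec}+h^2\gamma^{H/2}\Big]\bigg)+\E[\AL].
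\end{split}
\end{equation}
\end{theorem}

Apart from $\E[\AL]$, each term of Eq.~\eqref{eq:ours} is at most an absolute constant times its counterpart in Eq.~\eqref{eq:printed}. The aliasing error enters only through Lemma~\ref{lem:dom}. It can be deleted whenever the iterates satisfy the inequality used by ZCLW, namely
\begin{equation}\label{eq:false}
\Gap_i(\theta)\le\frac{\sqrt{A_{\max}}\,D}{c}\,\|\nabla_{\theta_i}J_i(\theta)\|.
\end{equation}

We turn to the critic. Put $\omega=(1-\gamma)\underline\lambda$, $\ell=1/(1-\gamma\lambda)$, and $L=64\ell^2(\ell+\tau)$. Let $W=1+\sup_{i,\theta}\|w^*\|$, where $w^*$ is the TD fixed point. Lemma~\ref{lem:limit} constructs $w^*$ and shows that $W$ is finite.

\begin{theorem}\label{thm:critic}
Let Assumptions~\ref{as:mc} and~\ref{as:feat} hold, and let $0<\alpha\le\omega/L$. Then, for every $K$,
\[
\ec\le\sqrt2\,W\bigg((1-\alpha\omega)^{K/2}+\sqrt{\frac{\alpha L}{\omega}}\bigg)+\epsilon_0,
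\qquad
\epsilon_0=\frac{3h\,\ea}{\sqrt{\pi_{\min}}}+h\gamma^{\kappa_c-\kappa_r+1}+n\epsilon h^2 .
\]
\end{theorem}

The three parts of $\epsilon_0$ come from function approximation, localization, and exploration. Together the two theorems give the sample complexity.

\begin{corollary}\label{cor}
Let Assumptions~\ref{as:decay}--\ref{as:feat} hold with $D\ge\sqrt n$, and let $\beta=1/(24n_Gh^3)$. Suppose that $c\ge c_0$ almost surely, where $c_0>0$ does not depend on the accuracy $\tilde\epsilon$. Then $\tilde{\mathcal O}(\tilde\epsilon^{-4})$ samples suffice for
\[
\E[\Reg]\le\tilde\epsilon+\frac{\sqrt{A_{\max}}D}{c_0}\Big(3h\sqrt\nu+2\sqrt{h^3\epsilon_0}\Big)+\E[\AL].
\]
\end{corollary}

\begin{proof}
Take $M$, $T$, and $1/\alpha$ of order $\tilde\epsilon^{-2}$, take $K$ of order $\tilde\epsilon^{-2}\log(1/\tilde\epsilon)$, and take $H$ of order $\log(1/\tilde\epsilon)$. Theorem~\ref{thm:critic} gives $\sigma\le\epsilon_0/h+\mathcal O(\tilde\epsilon)$. The minimum in Eq.~\eqref{eq:all} is an increasing, concave function of $\sigma$ that vanishes at $0$, so it is subadditive and at most $\sqrt{\epsilon_0/h}+\mathcal O(\tilde\epsilon)$. The algorithm uses $M(K+1+TH)$ samples.
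\end{proof}

\subsection{Proof Sketch}\label{sec:sketch}

\paragraph{Analysis of the Actor} Differentiating the likelihood of a trajectory twice shows that each $J_j$ is smooth (Lemma~\ref{lem:smooth}). We then update the agents near $i$ one at a time. On every sample path, $\Phi_i$ rises by $\beta/2$ times the squared gradient minus the squared estimation error. This telescopes, and Lemma~\ref{lem:dom} converts gradients into Nash gaps.

\paragraph{Analysis of the Critic} The first identity says that the mean TD update cannot distinguish the true $Q$-function from the local function $q$. It locates the fixed point (Lemma~\ref{lem:limit}). The second says that, in conditional expectation, the actual update equals the mean update plus a telescoping term. It gives a one-step contraction (Lemma~\ref{lem:conv}).

\section{Conclusion}

Once corrected, the guarantee for localized actor-critic has a brief and elementary proof. The main correction reflects a limit of policies that see only their own state, and a better critic does not remove it. It would be useful to identify natural classes of networked games with small aliasing error, and to replace $D$, which is at least $|\sS|$, by a local quantity.

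\begin{thebibliography}{99}\small

\bibitem[Ajalloeian and Stich(2020)]{ajalloeian} Ajalloeian, A. and Stich, S.~U. (2020). On the convergence of SGD with biased gradients. arXiv:2008.00051.

\bibitem[Allen et~al.(2024)]{allen} Allen, C., Kirtland, A., Tao, R.~Y., Lobel, S., Scott, D., Petrocelli, N., Gottesman, O., Parr, R., Littman, M.~L., and Konidaris, G. (2024). Mitigating partial observability in sequential decision processes via the lambda discrepancy. \emph{NeurIPS}. arXiv:2407.07333.

\bibitem[Benveniste et~al.(1990)]{benveniste} Benveniste, A., M\'etivier, M., and Priouret, P. (1990). \emph{Adaptive Algorithms and Stochastic Approximations}. Springer.

\bibitem[Haque and Maguluri(2024)]{haque} Haque, S.~U. and Maguluri, S.~T. (2024). Stochastic approximation with unbounded Markovian noise: A general-purpose theorem. arXiv:2410.21704.

\bibitem[Kakade and Langford(2002)]{kakade} Kakade, S. and Langford, J. (2002). Approximately optimal approximate reinforcement learning. \emph{ICML}.

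\bibitem[Kushner and Yin(2003)]{kushner} Kushner, H.~J. and Yin, G.~G. (2003). \emph{Stochastic Approximation and Recursive Algorithms and Applications}. Springer.

\bibitem[Leonardos et~al.(2021)]{leonardos} Leonardos, S., Overman, W., Panageas, I., and Piliouras, G. (2021). Global convergence of multi-agent policy gradient in Markov potential games. arXiv:2106.01969.

\bibitem[Lin et~al.(2021)]{lin} Lin, Y., Qu, G., Huang, L., and Wierman, A. (2021). Multi-agent reinforcement learning in stochastic networked systems. \emph{NeurIPS}. arXiv:2006.06555.

\bibitem[Mei et~al.(2020)]{mei} Mei, J., Xiao, C., Szepesv\'ari, C., and Schuurmans, D. (2020). On the global convergence rates of softmax policy gradient methods. \emph{ICML}.

\bibitem[Mitra(2024)]{mitra} Mitra, A. (2024). A simple finite-time analysis of TD learning with linear function approximation. arXiv:2403.02476.

\bibitem[Qu et~al.(2022)]{qu} Qu, G., Wierman, A., and Li, N. (2022). Scalable reinforcement learning for multiagent networked systems. \emph{Operations Research}, 70(6).

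\bibitem[Srikant and Ying(2019)]{srikant} Srikant, R. and Ying, L. (2019). Finite-time error bounds for linear stochastic approximation and TD learning. \emph{COLT}. arXiv:1902.00923.

\bibitem[Sutton(1988)]{sutton88} Sutton, R.~S. (1988). Learning to predict by the methods of temporal differences. \emph{Machine Learning}, 3:9--44.

\bibitem[Sutton et~al.(1999)]{sutton99} Sutton, R.~S., McAllester, D., Singh, S., and Mansour, Y. (1999). Policy gradient methods for reinforcement learning with function approximation. \emph{NeurIPS}.

\bibitem[Tsitsiklis and Van~Roy(1997)]{tvr} Tsitsiklis, J.~N. and Van~Roy, B. (1997). An analysis of temporal-difference learning with function approximation. \emph{IEEE Transactions on Automatic Control}, 42(5):674--690.

\bibitem[Yuan et~al.(2022)]{yuan} Yuan, R., Gower, R.~M., and Lazaric, A. (2022). A general sample complexity analysis of vanilla policy gradient. \emph{AISTATS}.

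\bibitem[Zhang et~al.(2022)]{zhang22} Zhang, R., Mei, J., Dai, B., Schuurmans, D., and Li, N. (2022). On the global convergence rates of decentralized softmax gradient play in Markov potential games. \emph{NeurIPS}. arXiv:2202.00872.

\bibitem[Zhang et~al.(2026)]{zhang26} Zhang, Y., Murthy, Y., Shi, L., and Wierman, A. (2026). Finite-sample convergence in networked average reward MARL: Decentralization pitfalls and entropy remedies. arXiv:2611.04072.

\bibitem[Zhou et~al.(2023)]{zclw} Zhou, Z., Chen, Z., Lin, Y., and Wierman, A. (2023). Convergence rates for localized actor-critic in networked Markov potential games. \emph{UAI}. arXiv:2303.04865.

\end{thebibliography}

\begin{center}{\LARGE\bfseries Appendices}\end{center}
\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{ap:actor}

The proof uses Lemmas~\ref{lem:smooth} and~\ref{lem:dom}, which are proved after it. In round $m$, write $g_j=\nabla_{\theta_j}J_j(\theta(m))$, $\Delta_j=\Delta_j(m)$, $e_j=\Delta_j-g_j$, and $e=(e_1,\dots,e_n)$.

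\paragraph{The Estimation Error} In the definition of $\Delta_j$, replace $\hat Q_j$ by $\oQ_j^{\theta(m)}$ and let the trajectories run forever. Since $\|\psi_j(k)\|\le\sqrt2$, this moves $\Delta_j$ by at most
\[
\sqrt2\,h\|\hat Q_j-\oQ_j^{\theta(m)}\|_\infty+\sqrt2\,h^2\gamma^H .
\]
Given $\theta(m)$, the result is an average of $T$ independent vectors of norm at most $\sqrt2h^2$, each with mean $g_j$ by Lemma~\ref{lem:smooth}. Hence
\begin{equation}\label{eq:err}
\|g_j\|\le\sqrt2\,h^2,\qquad \big(\E\|e_j\|^2\big)^{1/2}\le\sqrt2\,h^2\sigma .
\end{equation}

\paragraph{The Ascent} Fix $i$ and let $N=N_i^{\kappa_G}$. Pass from $\theta(m)$ to $\theta(m+1)$ by updating the agents of $N$ one at a time, and then all the others at once.

When $j\in N$ is updated, $\Phi_i$ changes exactly as $J_j$ does. Throughout this update the parameter is within $\beta\|\Delta_N\|$ of $\theta(m)$. By the mean value theorem and Lemma~\ref{lem:smooth}, the change is at least $\beta\langle g_j,\Delta_j\rangle-h^2\beta^2\|\Delta_N\|\|\Delta_j\|$. Since $\sum_{j\in N}\|\Delta_j\|\le\sqrt{n_G}\|\Delta_N\|$ and $h^2\beta\sqrt{n_G}\le\frac12$, these changes add up to at least
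\[
\beta\langle g_N,\Delta_N\rangle-\frac\beta2\|\Delta_N\|^2=\frac\beta2\big(\|g_N\|^2-\|e_N\|^2\big).
\]
By Assumption~\ref{as:decay}, the last update lowers $\Phi_i$ by at most $\beta\nu(\sqrt2h^2+\|e\|)$.

Sum over $m$, and use Lemma~\ref{lem:dom} and the Cauchy--Schwarz inequality. On every sample path,
\begin{equation}\label{eq:path}
\frac{c^2(\Reg_i-\AL)_+^2}{A_{\max}D^2}\le\frac1M\sum_{m<M}\|g_i\|^2
\le\frac{2R_\Phi}{\beta M}+\frac1M\sum_{m<M}\Big[2\nu\big(\sqrt2h^2+\|e\|\big)+\|e_N\|^2\Big].
\end{equation}

\paragraph{Taking Expectations} Let $y$ be the argument of $F$ in Eq.~\eqref{eq:each} or Eq.~\eqref{eq:all}. If $y\ge n^{-1/2}$, then $F(y)\ge h\ge\Reg$ because $D\ge\sqrt n$, and the claim is trivial. Otherwise $\sigma<n^{-1/2}$. In the case of Eq.~\eqref{eq:all} we even have $\sigma<1/n$, so that $y=\sqrt n\,\sigma$.

By Eq.~\eqref{eq:err}, $\E\|e\|^2\le2nh^4\sigma^2\le2h^4$. The term containing $\nu$ in Eq.~\eqref{eq:path} therefore has mean at most $4\sqrt2\,\nu h^2\le9\nu h^2$. Also $\E\|e_N\|^2\le2n_Gh^4\sigma^2$. Taking expectations and then square roots gives Eq.~\eqref{eq:each}. For Eq.~\eqref{eq:all}, first replace $\|e_N\|$ by $\|e\|$. The right-hand side of Eq.~\eqref{eq:path} is then free of $i$, so we may maximize over $i$ before taking expectations.

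Finally, $T\ge M$ gives $\sqrt\sigma\le\sqrt{\ec/h}+\gamma^{H/2}+M^{-1/4}$, which turns Eq.~\eqref{eq:all} into Eq.~\eqref{eq:ours}. \qed

\subsection{Supporting Lemmas}

The first lemma includes the policy gradient theorem \citep{sutton99}.

\begin{lemma}\label{lem:smooth}
The gradient $\nabla J_j$ is $h^2$-Lipschitz in $\theta$. Moreover, $\|\psi_j(k)\|\le\sqrt2$, and
\begin{gather}
\nabla_{\theta_j}J_j(\theta)=\E\sum_{k\ge0}\gamma^k\psi_j(k)\,\oQ_j^\theta(s(k),a_j(k)),\label{eq:pg}\\
\frac{\partial J_j(\theta)}{\partial\theta_{j,x,a}}=h\,\xi_j^\theta(a\mid x)\sum_{s:\,s_j=x}d^\theta(s)\,\oA_j^\theta(s,a).\label{eq:coord}
\end{gather}
\end{lemma}

\begin{proof}
Fix a unit vector $u$. Condition on the trajectory up to $s(k)$. Let $X_k$ be $\sum_iu_{i,s_i(k),a_i(k)}$ minus its conditional mean, and let $v_k$ be its conditional variance. The agents act independently, so $v_k\le\sum_i\|u_i\|^2=1$.

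Along $u$, the log-probability of the trajectory up to $(s(t),a(t))$ has first derivative $S_t=\sum_{k\le t}X_k$ and second derivative $-\sum_{k\le t}v_k$. So the first two derivatives of $\E[r_j(t)]$ are
\[
\E[r_j(t)S_t]\qquad\text{and}\qquad\E[r_j(t)S_t^2]-\E\Big[r_j(t)\sum_{k\le t}v_k\Big].
\]
The $X_k$ are martingale differences, so $\E S_t^2=\E\sum_{k\le t}v_k\le t+1$. The second derivative is thus a difference of two numbers in $[0,t+1]$. These bounds justify differentiating $J_j=\sum_t\gamma^t\E[r_j(t)]$ term by term, and they give $\|\nabla^2J_j\|\le\sum_t(t+1)\gamma^t=h^2$.

The first derivatives give $\nabla_{\theta_j}J_j=\sum_{k\le t}\gamma^t\E[\psi_j(k)r_j(t)]$, and summing over $t$ first yields Eq.~\eqref{eq:pg}. The $(x,a)$ coordinate of $\psi_j(k)$ is $\one\{s_j(k)=x\}\big(\one\{a_j(k)=a\}-\xi_j^\theta(a\mid x)\big)$. This gives both the norm bound and Eq.~\eqref{eq:coord}.
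\end{proof}

\begin{lemma}\label{lem:dom}
For all $i$ and $\theta$,
\[
\Gap_i(\theta)\le\frac{\sqrt{A_{\max}}\,D}{c_i(\theta)}\|\nabla_{\theta_i}J_i(\theta)\|+Dh\,\rho_i(\theta).
\]
\end{lemma}

\begin{proof}
Let $\delta=\max_{s,a}\oA_i^\theta(s,a)\ge0$, attained at the state $s^*$. If $\xi'$ differs from $\xi^\theta$ only for agent $i$, then telescoping gives
\begin{align*}
J_i(\xi')-J_i(\theta)&=\E_{\xi'}\sum_t\gamma^t\big[r_i(t)+\gamma V_i^\theta(s(t+1))-V_i^\theta(s(t))\big]\\
&=\E_{\xi'}\sum_t\gamma^t\oA_i^\theta(s(t),a_i(t))\le h\delta .
\end{align*}
Now take $j=i$, $x=s_i^*$, and $a\in\sG_i^\theta(s^*)$ in Eq.~\eqref{eq:coord}. The state $s^*$ contributes at least $\delta/D$ to the sum, and the other states together contribute at least $-\rho_i(\theta)$. Adding these coordinates over $a\in\sG_i^\theta(s^*)$ gives
\[
\sqrt{A_{\max}}\,\|\nabla_{\theta_i}J_i(\theta)\|\ge h\,c_i(\theta)\big(\delta/D-\rho_i(\theta)\big)_+ .
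\]
This bounds $h\delta$ as required.
\end{proof}

\section{Proof of Theorem~\ref{thm:critic}}\label{ap:critic}

Fix $i$ and $\theta$, and write $\phi=\phi_i$ and $Q=\oQ_i^{\hat\xi}=\sum_t(\gamma P)^tr$. Trajectories under $\hat\xi$ and $\xi^\theta$ can be coupled so that they separate with probability at most $n\epsilon$ at each step. Hence $\|Q-\oQ_i^\theta\|_\infty\le\sum_t\gamma^t(t+1)n\epsilon=n\epsilon h^2$, and
\[
\|\hat Q_i-\oQ_i^\theta\|_\infty\le\|w_K-w^*\|+\|\phi^\top w^*-Q\|_\infty+n\epsilon h^2 .
\]
The theorem follows from Lemmas~\ref{lem:limit} and~\ref{lem:conv} below. \qed

\subsection{Supporting Lemmas}

Define the operator $B$, the function $f_w$, and the mean update $\oG$ by
\[
B=(I-\gamma\lambda P)^{-1}(I-\gamma P),\qquad f_w=B(Q-\phi^\top w),\qquad\oG(w)=\E_\pi[\phi f_w].
\]
The matrix $P$ has norm $1$ in the supremum norm and, by Jensen's inequality, in $L^2(\pi)$. So in both norms
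\begin{equation}\label{eq:B}
\|I-B\|=\big\|\gamma(1-\lambda)(I-\gamma\lambda P)^{-1}P\big\|\le\frac{\gamma(1-\lambda)}{1-\gamma\lambda}\le\gamma .
\end{equation}

\begin{lemma}\label{lem:limit}
The affine map $\oG$ has a unique zero $w^*$, and $\langle w-w^*,\oG(w)\rangle\le-\omega\|w-w^*\|^2$ for all $w$. Moreover, $\|w^*\|\le2h^2/\sqrt{\underline\lambda}$ and
\[
\|\phi^\top w^*-Q\|_\infty\le\frac{3h\,\ea}{\sqrt{\pi_{\min}}}+h\gamma^{\kappa_c-\kappa_r+1}.
\]
\end{lemma}

\begin{proof}
The function $P^tr$ depends only on $(s_{N_i^{\kappa_r+t}},a_i)$. For $t\le\kappa_c-\kappa_r$ it is therefore fixed by $\Pi$ and $\Lambda$, and induction gives $\Pi(P\Lambda)^tr=P^tr$. For larger $t$, both functions take values in $[0,1]$. Hence $\|q-Q\|_\infty\le h\gamma^{\kappa_c-\kappa_r+1}$.

Let $v=\sum_t(\gamma P\Lambda)^tr$, so that $q=\Pi v$. The equation $v=r+\gamma P(\lambda v+(1-\lambda)q)$ rearranges to $(I-\gamma\lambda P)(v-q)=(I-\gamma P)(Q-q)$. Thus $B(Q-q)=v-\Pi v$, which is orthogonal to every local function. This is the first identity:
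\begin{equation}\label{eq:first}
\oG(w)=\E_\pi\big[\phi\,B(q-\phi^\top w)\big].
\end{equation}

For $f=\phi^\top(w'-w)$, Eq.~\eqref{eq:B} gives
\[
\langle w'-w,\oG(w)-\oG(w')\rangle=\langle f,Bf\rangle_\pi\ge(1-\gamma)\|f\|_\pi^2\ge\omega\|w'-w\|^2 .
\]
So $\oG$ is injective, hence bijective, and taking $w'=w^*$ proves the first claim. With $w'=w^*$, the left-hand side equals $\langle f,B(q-\phi^\top w)\rangle_\pi$ by Eq.~\eqref{eq:first}. Since $\|B\|\le2$, we obtain
\[
\|\phi^\top(w^*-w)\|_\pi\le2h\|q-\phi^\top w\|_\infty\quad\text{for all }w .
\]
Taking $w=0$ bounds $\|w^*\|$. Every local $f$ satisfies $\|f\|_\infty\le\|f\|_\pi/\sqrt{\pi_{\min}}$. Taking the infimum over $w$ therefore gives $\|\phi^\top w^*-q\|_\infty\le(1+2h/\sqrt{\pi_{\min}})\,\ea$, which completes the proof.
\end{proof}

\begin{lemma}\label{lem:conv}
If $0<\alpha\le\omega/L$, then $\E\|w_K-w^*\|^2\le2W^2\big((1-\alpha\omega)^K+\alpha L/\omega\big)$.
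\end{lemma}

\begin{proof}
Let $\sF_t$ be generated by $z_t$ and the whole trajectory before time $t$. It determines $w_t$ and $\zeta_t$. By the definition of $f_w$,
\begin{equation}\label{eq:fw}
(I-\gamma\lambda P)f_w=r-(I-\gamma P)\phi^\top w ,
\end{equation}
so $\E[G_t(w)\mid\sF_t]=\zeta_t\,(f_w-\gamma\lambda Pf_w)(z_t)$. Define
\[
U_t(w)=(\zeta_t-\phi(z_t))f_w(z_t)+\sum_{k\ge0}\big(P^k(\phi f_w)(z_t)-\oG(w)\big).
\]
Since $\zeta_{t+1}-\phi(z_{t+1})=\gamma\lambda\zeta_t$, the expectation $\E[U_{t+1}(w)\mid\sF_t]$ equals $\gamma\lambda\zeta_tPf_w(z_t)$ plus the same series without its term $k=0$. This gives the second identity:
\begin{equation}\label{eq:second}
\E[G_t(w)+U_{t+1}(w)\mid\sF_t]=\oG(w)+U_t(w).
\end{equation}

Put $C=\ell(\ell+\tau)$, so that $1\le\ell\le C$ and $L=64\ell C$. Both $\zeta_t$ and $\zeta_t-\phi(z_t)$ have norm at most $\ell$. By Eq.~\eqref{eq:fw}, $f_w(z)$ is $2\ell$-Lipschitz in $w$ and bounded by $2\ell(1+\|w\|)$. Hence $U_t$ is $2C$-Lipschitz, and
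\[
\|G_t(w)\|\le2\ell(1+\|w\|),\qquad\|U_t(w)\|\le2C(1+\|w\|).
\]
Let $y_t=w_t-w^*$ and $b_t=W+\|y_t\|\ge1+\|w_t\|$. Then $\|y_{t+1}-y_t\|\le2\alpha\ell b_t\le b_t$, so $b_{t+1}\le2b_t$. Our Lyapunov function is
\[
Y_t=\|y_t\|^2+2\alpha\langle y_t,U_t(w_t)\rangle .
\]
As $b_t^2\le2W^2+2\|y_t\|^2$, it satisfies
\begin{equation}\label{eq:close}
\big|Y_t-\|y_t\|^2\big|\le4\alpha Cb_t^2\le\frac{\alpha L}{8}\big(W^2+\|y_t\|^2\big).
\end{equation}

Expanding $Y_{t+1}$ gives
\begin{align*}
Y_{t+1}={}&\|y_t\|^2+2\alpha\langle y_t,G_t(w_t)+U_{t+1}(w_t)\rangle+\|y_{t+1}-y_t\|^2\\
&+2\alpha\langle y_{t+1}-y_t,U_{t+1}(w_{t+1})\rangle+2\alpha\langle y_t,U_{t+1}(w_{t+1})-U_{t+1}(w_t)\rangle .
\end{align*}
The last three terms are at most $4$, $16$, and $8$ times $\alpha^2\ell Cb_t^2$. Apply Eq.~\eqref{eq:second} and Lemma~\ref{lem:limit}, then Eq.~\eqref{eq:close}, and then $\alpha L\le\omega$:
\begin{align*}
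\E[Y_{t+1}\mid\sF_t]&\le Y_t-2\alpha\omega\|y_t\|^2+28\alpha^2\ell Cb_t^2\\
&\le(1-\alpha\omega)Y_t-\alpha\omega\|y_t\|^2+32\alpha^2\ell Cb_t^2\\
&\le(1-\alpha\omega)Y_t+\alpha^2LW^2 .
\end{align*}
Therefore $\E Y_K\le(1-\alpha\omega)^K\E Y_0+\alpha LW^2/\omega$. Since $\alpha L\le\omega\le1$ and $\|y_0\|\le W$, Eq.~\eqref{eq:close} gives $Y_0\le\frac54W^2$ and $\frac78\|y_K\|^2\le Y_K+\frac18\alpha LW^2$. The lemma follows.
\end{proof}

\section{Counterexamples to the Printed Statements}

These examples justify the corrections. They are not used in the proofs above. Each satisfies Assumptions~\ref{as:decay}--\ref{as:feat} and has $c>0$.

\begin{example}[The aliasing error is needed]\label{ex:alias}
Two adjacent agents have states in $\{0,1\}$, the law $\mu$ is uniform, and $\gamma=\frac12$. Agent~1 has actions $\{0,1\}$, and agent~2 has a single action. Let
\[
s_1(t+1)=a_1(t),\qquad s_2(t+1)=s_1(t),\qquad r_1=r_2=\one\{a_1=s_2\}.
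\]
Take $\kappa_r=\kappa_G=1$ and $\Phi_1=\Phi_2=J_1$. Then $\nu=0$ and $4\le D\le8$.

At $\theta=0$ the distribution $d^\theta$ is uniform, and every future reward has mean $\frac12$ whatever the current state and action. So $\oA_1(s,a)=\one\{a=s_2\}-\frac12$. Hence $c_1(0)=\frac12$, and the gradient vanishes by Eq.~\eqref{eq:coord}. Yet always playing $0$ earns $\frac12$ on average at times $0$ and $1$, and earns $1$ afterwards. Thus $\Gap_1(0)\ge\frac14$, and Eq.~\eqref{eq:false} fails. Exact gradient play never leaves $\theta=0$, which refutes the exact-gradient theorem of ZCLW.

For the actor-critic, fix $M$ and use tabular features. By Theorem~\ref{thm:critic}, we can choose the remaining parameters, including $\epsilon$ and $\kappa_c$, so that $\sigma\to0$. By Eq.~\eqref{eq:err}, Lemma~\ref{lem:smooth}, and induction, $\theta(0),\dots,\theta(M)$ then tend to $0$ in probability. With probability tending to $1$, therefore, $c\ge\frac13$ and $\Reg\ge\frac15$. On this event the right-hand side of Eq.~\eqref{eq:printed} is $\mathcal O(M^{-1/4})+o(1)$. So Eq.~\eqref{eq:printed} fails for large $M$.
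\end{example}

Here $c$ is the value along the run. If one postulates instead a deterministic lower bound over all possible runs, we do not know whether $\E[\AL]$ can be removed from Eq.~\eqref{eq:ours}. The original proof does not show this, since it relies on Eq.~\eqref{eq:false}. The next example refutes Eq.~\eqref{eq:printed} under either reading of $c$.

\begin{example}[A condition such as $D\ge\sqrt n$ is needed]\label{ex:max}
Take $n$ isolated agents, each with one state and with actions $\{0,1\}$. Let $r_i=\phi_i=a_i$, $\Phi_i=J_i$, $\lambda=0$, $\alpha\le1$, and $\gamma\le\frac12$. Then $D=n_G=1$, $\nu=0$, $R_\Phi\le2$, and $\AL=0$.

The critic's weight changes only when action $1$ is played. It then moves a fraction $\alpha$ of the way to a point of $[1,h]$. After $k$ such plays it lies in $[1-(1-\alpha)^k,h]$. Since $\oQ_i(0)\in[0,\gamma h]$ and $\oQ_i(1)\in[1,h]$, the critic errs by at most $\gamma h+(1-\alpha)^k$. Thus $\ec\le3\gamma$ for large $K$, whatever $n$ is.

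The weight is nonnegative, so the actor never lowers the probability of action $1$. Hence $c=\frac12$ on every run, and the right-hand side of Eq.~\eqref{eq:printed} is $\mathcal O(M^{-1/4}+\sqrt\gamma)$.

On the other hand, each agent independently plays $0$ in all its actor samples with probability $2^{-MTH}$. Such an agent never moves and has $\Reg_i=h/2$. So $\liminf_{n\to\infty}\E[\Reg]\ge\frac12$ for all $M$, $T$, and $H$. For large $M$ and small $\gamma$, this contradicts Eq.~\eqref{eq:printed}, whose constants are claimed not to depend on $n$.
\end{example}

\begin{example}[The sub-chain is the wrong reference when $\lambda>0$]\label{ex:lambda}
Fix $\gamma,\lambda\in(0,1)$, and let $\kappa_c=\kappa_r=0$. Two adjacent agents have one action each and states in $\{0,1,*\}$. Let $p=(\frac12-\delta,\frac12,\delta)$ be a law on these states. Set $s_1(t+1)=s_2(t)$. Let $s_2(t+1)$ equal $s_1(t)$ with probability $\frac12$, and be a fresh draw from $p$ otherwise. Then $\pi=p\otimes p$. Agent~2 has zero reward and a constant feature, and agent~1 has reward $r=\one\{s_1=1\}$.

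For $f=r-\frac12$ we have $\Pi P\Lambda f=0$ and $(P\Lambda)^2f=\frac\lambda2f$. By Eq.~\eqref{eq:q}, the sub-chain value function $q_0$ and the function $q$ are
\[
q_0=\frac h2+f,\qquad q=\frac h2+\eta f,\qquad\text{where }\eta=\frac1{1-\gamma^2\lambda/2}>1 .
\]
Let $\one_*=\one\{s_1=*\}$, and let the features of agent~1 span $q_0$ and $\chi=1+\delta^{-1/2}\one_*$. The approximation error of ZCLW is then zero. As $K\to\infty$ and then $\alpha\to0$, their critic bound and Lemma~\ref{lem:conv} would force $v=\phi^\top w^*-q$ to be bounded uniformly in $\delta$.

Suppose that this holds, and let $\delta\to0$. The function $Bv$ is bounded by Eq.~\eqref{eq:B}, and it is orthogonal to $q_0$ and $\chi$ by Eq.~\eqref{eq:first}. Hence $\langle\one_*,Bv\rangle_\pi=\mathcal O(\delta)$ and $\langle1,Bv\rangle_\pi=\mathcal O(\sqrt\delta)$. The functions $q_0,1,\one_*$ form a basis of the local functions that does not depend on $\delta$. It follows that $(1-\gamma)\|v\|_\pi^2\le\langle v,Bv\rangle_\pi\to0$, so $v(0)$ and $v(1)$ tend to $0$. Writing $\phi^\top w^*=aq_0+b\chi$, we get $a\to\eta$ and $b\to(1-\eta)h/2\ne0$. Then $|v(*)|$ grows like $\delta^{-1/2}$, a contradiction.
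\end{example}

\end{document}
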